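\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,indentfirst}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Pl}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\bpi}{{\boldsymbol{\pi}}}
\newcommand{\bal}{{\boldsymbol{\alpha}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}

\title{Inter-Event Distributions of Markov Modulated Poisson Processes,\\
a Characterization up to Poisson Superposition and the Three-Moment Region}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider irreducible finite state Markov Modulated Poisson Processes (MMPPs) and ask which distributions occur as the stationary inter-event time. Jensen's inequality gives one constraint: an interval is at least as likely to be empty as under a Poisson process of the same rate. We show that this is essentially the only constraint, once an independent Poisson stream may be superposed. A non-exponential distribution with mean $1/\lambda^*$ becomes an MMPP inter-event distribution after some such superposition if and only if it is matrix exponential and: (a) The Jensen bound is strict. (b) The density at the origin exceeds $\lambda^*$. (c) The density is asymptotically exponential, with decay rate below $\lambda^*$. For a fast enough stream, three distinct arrival rates suffice and the limiting index of dispersion can be given any prescribed value above one. The stream cannot be omitted in general. It follows that the time-stationary and event-stationary survival functions, conjectured by Asanjarani and Nazarathy to be ordered, can cross at any prescribed set of an even number of points. Without any superposition, we determine exactly which triples are the first three inter-event moments of an MMPP of some order.
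\end{abstract}

\section{Introduction}
\label{sec:intro}

Matrix analytic methods rest on two families of models: Phase Type (PH) distributions for durations, and Markovian Arrival Processes (MAPs) for streams of events, see e.g.\ \cite{asmussen}. The reach of both families is well understood. MAPs approximate general point processes \cite{asmussenkoole}, and O'Cinneide's theorem \cite{ocinneide} says exactly which distributions are PH. The MAP most often met in applications is the Markov Modulated Poisson Process (MMPP), see \cite{fischer}. Here events occur at rate $\lambda_i$ while a finite irreducible Markov chain is in phase $i$. The time between events of an MMPP is PH, but not every PH distribution arises this way. This paper is about the ones that do.

An MMPP has two stationary versions, one seen from a typical time and one seen from a typical event. We write $T_1^\bpi$ and $T_1^\bal$ for the time of the first event in these two versions, and call the law of $T_1^\bal$ the {\em inter-event distribution}. Its moments are $M_k=\E[(T_1^\bal)^k]$, and the event rate is $\lambda^*=1/M_1$. With $N(t)$ the number of events up to time $t$, the usual measures of variability are
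\[
c^2=\frac{M_2}{M_1^2}-1
\qquad\mbox{and}\qquad
d^2=\lim_{t\to\infty}\frac{\Var(N(t))}{\E[N(t)]}.
\]

MMPPs are commonly described as bursty. To find out in what sense this is true, Asanjarani and Nazarathy \cite{an} examined four properties:
\begin{description}
\item (I) $d^2\ge1$.
\item (II) The hazard rate of $T_1^\bal$ is non-increasing.
\item (III) $c^2\ge1$.
\item (IV) $\Pl(T_1^\bpi>t)\ge\Pl(T_1^\bal>t)$ for all $t\ge0$.
\end{description}
They proved all four for MMPPs with two phases. In general (I) holds, an example of Telek and Horv\'ath refutes (II), and they conjectured (III) and (IV). Property (III) was then proved by He \cite{he}, through bounds for what he named the MMPP class of PH distributions.

Each of these properties tests a single inequality. Our aim is to describe the set of inter-event distributions itself. For a distribution $F$ on $(0,\infty)$ with finite mean $1/\lambda^*$, and for $\ell\ge0$, define $S$ and a distribution $F_\ell$ by
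\begin{equation}
\label{eq:Fl}
S(t)=\lambda^*\int_t^\infty\big(1-F(u)\big)\,du,
\qquad
1-F_\ell(t)=-\frac{\big(e^{-\ell t}S(t)\big)'}{\lambda^*+\ell}.
\end{equation}
If a stationary point process has inter-event distribution $F$, then $S(t)$ is the probability that an interval of length $t$ is empty, and $F_\ell$ is the inter-event distribution after superposing an independent Poisson stream of rate $\ell$. Superposition maps MMPPs to MMPPs and does not affect whether (IV) holds. When $F$ has a density $f$, consider the following conditions:
\begin{description}
\item (a) $S(t)>e^{-\lambda^*t}$ for all $t>0$.
\item (b) $f(0)>\lambda^*$.
\item (c) For some $\eta<\lambda^*$, $e^{\eta t}f(t)$ has a positive finite limit as $t\to\infty$.
\end{description}
Conditions (b) and (c) say that (a) remains strict as $t\to0$ and as $t\to\infty$.

Our main result, Theorem~\ref{thm:main}, concerns non-exponential $F$. It states that $F_\ell$ is the inter-event distribution of an MMPP for some $\ell$ if and only if $F$ is matrix exponential and (a)--(c) hold. The realization is exact. For large $\ell$ it needs only three distinct arrival rates, and it can be combined with any prescribed $d^2>1$. Thus (a)--(c) is a complete account of the burstiness of MMPP inter-event times, up to Poisson superposition. As a consequence we find all the shapes that the hazard rate of $T_1^\bpi$ can approach on a bounded interval, up to an additive constant, and we see that (IV) fails.

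Our second result, Theorem~\ref{thm:moments}, involves no superposition. Apart from the exponential case, $(M_1,M_2,M_3)$ is attained by an MMPP of some order if and only if $c^2>1$ and
\begin{equation}
\label{eq:three}
\frac{M_1M_3}{M_2^2}>\frac{3-w}{2},
\qquad\mbox{where $w\in(0,1)$ solves}\quad
\frac{\operatorname{artanh}\sqrt w}{\sqrt w}=\frac{c^2+1}{2}.
\end{equation}
The corresponding threshold is $3/2$ for hyper-exponential distributions \cite{whitt} and $1$ for general PH distributions \cite{johnson}. For MMPPs it moves from $3/2$ to $1$ as $c^2$ grows, and is about $1.13$ at $c^2=2$.

The closest earlier characterization that we know of is Kingman's \cite{kingman}. He determined which renewal processes are Cox processes, using intensities that alternate between exponential active periods and general silent periods. We borrow the device of solving for the law of the silent period, but our processes need not be renewal. The non-strict form of (a) defines the HNWUE class of reliability theory \cite{klefsjo}. That it holds for Cox processes is a standard use of Jensen's inequality, of the kind found in \cite{rolski} and \cite{by}. Our contribution is the converse. Solving a realization problem up to a simple enlargement has a precedent in the theorem of Boyle and Handelman \cite{bh} on spectra of non-negative matrices up to added zeros. A different monotonicity conjecture for MMPPs, concerning queue workloads, was recently refuted by Shmalo \cite{shmalo}.

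The paper proceeds as follows. Section~\ref{sec2} collects notation and the known results that we use. Section~\ref{sec3} contains the two characterizations. In Section~\ref{sec4} we return to property (IV), and show that the Poisson stream and the third arrival rate are both needed. Section~\ref{sec5} concludes.

\section{Preliminaries}
\label{sec2}

We first recall the basic formulas, and then restate (a)--(c) through a function that is unchanged by superposition.

\paragraph*{MMPP:} The phase process $X(\cdot)$ has a finite irreducible generator $Q=(q_{ij})$ with stationary distribution $\bpi$. The rates $\lambda_i\ge0$ are not all zero, $D=\mathrm{diag}(\lambda_i)$ and $C=Q-D$. All MMPPs in this paper are of this kind. We have $\lambda^*=\bpi D\one$, and the phase at a typical event has distribution $\bal=\bpi D/\lambda^*$. Take $X$ stationary on the whole line, and put $\lambda(t)=\lambda_{X(t)}$ and $\Lambda(t)=\int_0^t\lambda(u)\,du$. Then (see \cite{asmussen}, Chapter XI),
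\begin{equation}
\label{eq:S}
S(t)=\Pl(T_1^\bpi>t)=\bpi e^{Ct}\one=\E\big[e^{-\Lambda(t)}\big],
\qquad
\Pl(T_1^\bal>t)=-\frac{S'(t)}{\lambda^*}.
\end{equation}
The inter-event density is $f=S''/\lambda^*$. Superposing a Poisson stream of rate $\ell$ replaces $D$ by $D+\ell I$.

\paragraph*{Matrix exponential and PH distributions:} An {\em exponential polynomial} is a real function that is a finite linear combination of terms $t^je^{zt}$, with $z$ complex. Its Laplace transform, denoted by a hat, is rational, and its poles are the exponents $z$. An exponential polynomial tends to zero at infinity exactly when all its exponents have negative real part. A distribution on $(0,\infty)$ is {\em matrix exponential} if its density is an exponential polynomial. We use the following result of \cite{ocinneide}. Constructive proofs are in \cite{ht} and \cite{peralta}.

\begin{theorem}[O'Cinneide]
\label{thm:oc}
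A distribution on $(0,\infty)$ is PH if and only if it has a continuous density that is strictly positive on $(0,\infty)$, and its Laplace transform is rational with a unique pole of maximal real part.
\end{theorem}

\paragraph*{The void ratio:} Define the {\em void ratio} of $F$, or of an MMPP with inter-event distribution $F$, as
\[
g(t)=e^{\lambda^*t}S(t).
\]
The pair $(\lambda^*,g)$ determines $F$, and $F_\ell$ corresponds to the pair $(\lambda^*+\ell,g)$. Exponential distributions are those with $g\equiv1$. We always have $g(0)=1$ and $g'(0)=0$, and for matrix exponential $F$ we have $g''(0)=\lambda^*(f(0)-\lambda^*)$.

Call a function $g$ {\em admissible} if it is an exponential polynomial with $g(0)=1$ and $g'(0)=0$, and if for some $\theta>0$,
\begin{equation}
\label{eq:adm}
g(t)>1\quad\forall t>0,
\qquad g''(0)>0,
\qquad \lim_{t\to\infty}e^{-\theta t}g(t)\in(0,\infty).
\end{equation}
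The last condition implies that $\theta$ is a simple pole of $\hat g$ and that all other poles have smaller real part. Taking $\theta=\lambda^*-\eta$, we see that $F$ is matrix exponential and satisfies (a)--(c) exactly when its void ratio is admissible.

\paragraph*{Property (IV):} Let $h^\bpi=-S'/S$ be the hazard rate of $T_1^\bpi$. From \eqref{eq:S},
\begin{equation}
\label{eq:IV}
\lambda^*-h^\bpi(t)=\frac{g'(t)}{g(t)},
\qquad
\Pl(T_1^\bpi>t)-\Pl(T_1^\bal>t)=\frac{e^{-\lambda^*t}}{\lambda^*}\,g'(t).
\end{equation}
So (IV) says that $g$ is non-decreasing, whereas (a) only says that it stays above its initial value.

\paragraph*{The index of dispersion:} Conditioning on $X$ gives $\Var(N(t))=\lambda^*t+\Var(\Lambda(t))$. Let $[0,\tau]$ be a cycle between successive entrances to a fixed phase. The variance formula for cumulative processes \cite{smith} then gives
\begin{equation}
\label{eq:regen}
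\lambda^*(d^2-1)=\frac{1}{\E[\tau]}\,\Var\Big(\int_0^\tau\big(\lambda(u)-\lambda^*\big)\,du\Big).
\end{equation}

\section{Main Results}
\label{sec3}

We treat distributions first and moments afterwards. The necessity of (a)--(c) follows from standard arguments:

\begin{proposition}
\label{prop:nec}
If the rates of an MMPP are not all equal, then its void ratio is admissible.
\end{proposition}

\begin{proof}
The function $g(t)=\bpi e^{(C+\lambda^*I)t}\one$ is an exponential polynomial. For $t>0$, the variable $\Lambda(t)$ has mean $\lambda^*t$ and takes each value $\lambda_it$ with positive probability. Hence Jensen's inequality applied to \eqref{eq:S} is strict, and $g(t)>1$. Since $\bpi Q$ and $Q\one$ vanish, $g''(0)=\sum_i\pi_i(\lambda_i-\lambda^*)^2>0$.

By the Perron--Frobenius theorem, $C$ has a simple real eigenvalue $-\eta$ with positive left and right eigenvectors, and its other eigenvalues have smaller real part. So $e^{\eta t}S(t)$ has a positive finite limit. With $\mathbf r$ the right eigenvector, averaging $(C\mathbf r)_i/r_i=-\eta$ under $\bpi$ gives
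\[
\lambda^*-\eta=\sum_{i\ne j}\pi_iq_{ij}\Big(\frac{r_j}{r_i}-1\Big)
\ge\sum_{i\ne j}\pi_iq_{ij}\log\frac{r_j}{r_i}=0.
\]
By irreducibility, equality would make $\mathbf r$ constant, and then all rates would equal $\eta$. Hence $\theta=\lambda^*-\eta>0$.
\end{proof}

The converse is the main step. We use a chain that mostly runs close to a large rate $L$ and occasionally falls silent. A silence of length $t$ raises the chance that an interval covering it is empty by a factor of about $e^{Lt}$. So silences that hardly affect the event rate can still shape $g$. A phase of higher rate on each side of the silence confines this effect to intervals of length close to $t$. We solve exactly for the law of the silence, and then check that it is a PH distribution.

\begin{proposition}
\label{prop:suf}
Let $g$ be admissible and let $d_0>1$. There exist $b>0$ and $L_0>\eps>0$ with the following property. For every $L\ge L_0$ and every $d_1\ge d_0$ there is an MMPP with void ratio $g$, with $\lambda^*=L$ and $d^2=d_1$, whose rates take exactly the three values $0$, $L-\eps$ and $L+b$.
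\end{proposition}

\begin{proof}
Write $\partial=d/dt$ and $v=g''(0)$, and let $\theta$ be as in \eqref{eq:adm}.

\medskip\noindent{\em Step 1: Choosing $b$ and $\eps$.}
Put $u=g-1$, and choose $t_0>0$ such that $u''>0$ on $[0,t_0]$. On this interval $u,u'\ge0$, so $(\partial+b)^2u=u''+2bu'+b^2u$ is positive for every $b>0$. On $[t_0,\infty)$ the ratios $u'/u$ and $u''/u$ are bounded, by \eqref{eq:adm}. So we may fix $b$ large enough that $(\partial+b)^2u>0$ on $[0,\infty)$. The function $e^{-\theta t}(\partial+b)^2u(t)$ has a positive limit, and hence a positive infimum. Now set
\[
k_0(t)=(\partial+b)^2g(t)-b(b+\eps)e^{\eps t}
=(\partial+b)^2u(t)-\big(b(b+\eps)e^{\eps t}-b^2\big).
\]
The last bracket, multiplied by $e^{-\theta t}$, tends to zero uniformly on $[0,\infty)$ as $\eps\downarrow0$. We fix $\eps\in(0,\theta)$ such that
\begin{equation}
\label{eq:k0}
\inf_{t\ge0}e^{-\theta t}k_0(t)>0.
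\end{equation}

\medskip\noindent{\em Step 2: The chain.}
Let $L>\max(\eps,v/b,\theta+1)$ and $\xi=1/L$. Define the positive numbers
\[
a_1=a_3=\frac{\eps+v\xi}{2(b+\eps)},\qquad
a_2=\frac{b-v\xi}{b+\eps},\qquad
p_1=p_3=\frac{a_1}{1+b\xi},\qquad
p_2=\frac{a_2}{1-\eps\xi}.
\]
They satisfy
\begin{equation}
\label{eq:ap}
\sum_ia_i=1,\qquad \sum_i\frac{a_i^2}{p_i}=1+v\xi^2.
\end{equation}
There are three active phases, with rates $\lambda_1=\lambda_3=L+b$ and $\lambda_2=L-\eps$. Note that $p_i\lambda_i=La_i$. For parameters $\gamma,\delta>0$, the transition rates among them are
\[
q_{12}=\gamma/p_1,\qquad q_{13}=\delta/p_1,\qquad q_{23}=\gamma/p_2.
\]
Phase $3$ is left at rate $(\gamma+\delta)/p_3$. A silent period of independent length $\Theta\ge0$ follows, and then the chain enters phase $1$. The law of $\Theta$ will be a mixture of an atom at zero and a PH distribution.

The mean time per cycle spent in phase $i$ is $p_i/(\gamma+\delta)$. So, whatever the law of $\Theta$, the phase at a typical event has distribution $\ba=(a_1,a_2,a_3)^\top$. For $s>0$, let $\varphi_i$ be the Laplace transform at $s$ of the time to the next event from phase $i$. Put $z=s+L$ and $\kappa=(\gamma+\delta)\E[e^{-s\Theta}]$. Conditioning on the first event or transition gives
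\begin{equation}
\label{eq:first}
H\boldsymbol\varphi=L\ba+\kappa\varphi_1\be_3,
\qquad
H=\begin{pmatrix}n&-\gamma&-\delta\\0&m&-\gamma\\0&0&n\end{pmatrix},
\end{equation}
where $n=p_1(z+b)+\gamma+\delta$, $m=p_2(z-\eps)+\gamma$, and the $\be_i$ are unit vectors. Inverting $H$, we obtain
\begin{align*}
W&:=\be_1^\top H^{-1}\be_3=\frac{\delta}{n^2}+\frac{\gamma^2}{n^2m},\\
U&:=\be_1^\top H^{-1}\ba=\ba^\top H^{-1}\be_3=\frac{a_1}{n}+\frac{a_2\gamma}{nm}+a_1W,\\
A&:=\ba^\top H^{-1}\ba=\frac{2a_1^2}{n}+\frac{a_2^2}{m}+\frac{2a_1a_2\gamma}{nm}+a_1^2W.
\end{align*}
From \eqref{eq:first}, $\varphi_1=LU+\kappa\varphi_1W$ and $\ba^\top\boldsymbol\varphi=LA+\kappa\varphi_1U$. As $U>0$, the first equation shows that $\kappa W\ne1$, and so
\begin{equation}
\label{eq:lst}
\E\big[e^{-sT_1^\bal}\big]=L\Big(A+\frac{\kappa U^2}{1-\kappa W}\Big).
\end{equation}

\medskip\noindent{\em Step 3: Solving for $\kappa$.}
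The inter-event density that we want is
\[
f_L(t)=\frac{(e^{-Lt}g(t))''}{L}=Le^{-Lt}(1-\xi\partial)^2g(t).
\]
It has integral $1$ and first moment $1/L$. Its transform at $s$ is $LG(z)$, where $G$ is the transform of $(1-\xi\partial)^2g$. The right side of \eqref{eq:lst} equals $LG$ when
\begin{equation}
\label{eq:kappa}
\kappa(z)=\frac{R}{U^2+WR},\qquad R=G-A.
\end{equation}
From now on we take \eqref{eq:kappa} as the definition of a rational function of $z$. It makes sense for all small non-negative values of $\omega=(\xi,\gamma,\delta)$, including $\omega=0$.

As $z\to\infty$, we have $zG\to1+v\xi^2$, and $zA$ has the same limit by \eqref{eq:ap}. Hence $R=O(z^{-2})$. Further, $W=O(z^{-2})$ and $zU\to1+b\xi$. So $\kappa$ is bounded at infinity, and
\[
\kappa(z)=\kappa_\infty+\hat k(z)
\]
for a real constant $\kappa_\infty$ and an exponential polynomial $k$, both depending on $\omega$.

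At $\omega=0$ we have $p_i=a_i$, $W=0$ and $U=1/(z+b)$, while $R$ is the transform of
\[
g(t)-\frac{b}{b+\eps}\,e^{\eps t}-\frac{\eps}{b+\eps}\,e^{-bt}.
\]
This function and its derivative vanish at $t=0$, and $(\partial+b)^2$ maps it to $k_0$. Therefore $\kappa=(z+b)^2R=\hat k_0$ at $\omega=0$.

\medskip\noindent{\em Step 4: Positivity of $k$.}
Let $\chi$ be the monic denominator of $\hat g$ in lowest terms, and let $r$ be its degree. Multiply the numerator and denominator in \eqref{eq:kappa} by $\chi n^4m^2$. Both become real polynomials in $z$ whose coefficients are continuous in $\omega$. By the limits in Step~3, the denominator has degree exactly $r+4$ for all small $\omega$. So its zeros depend continuously on $\omega$. At $\omega=0$ it is a constant multiple of
\[
\chi(z)(z+b)^2(z-\eps)^2.
\]
Since $\eps<\theta$, this has a simple zero at $\theta$, and its other zeros have smaller real part. Enclose those other zeros by a positively oriented simple closed contour $\mathcal C$, lying in a half-plane $\mathrm{Re}\,z\le\theta-2\rho$ with $\rho>0$.

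For small $\omega$, the denominator has one simple zero $\theta_\omega$ close to $\theta$, and its remaining zeros lie inside $\mathcal C$. The zero $\theta_\omega$ is real, because non-real zeros come in conjugate pairs. Since $k(t)$ is the sum of the residues of $e^{zt}\kappa(z)$,
\[
e^{-\theta_\omega t}k(t)=\operatorname*{Res}_{z=\theta_\omega}\kappa(z)
+\frac{1}{2\pi\mathrm i}\oint_{\mathcal C}e^{(z-\theta_\omega)t}\kappa(z)\,dz.
\]
The right side is jointly continuous in $(\omega,t)$, and the integral is $O(e^{-\rho t})$ uniformly for small $\omega$. Hence $e^{-\theta_\omega t}k(t)\to e^{-\theta t}k_0(t)$ uniformly on $[0,\infty)$ as $\omega\to0$. By \eqref{eq:k0}, there are $\omega_0>0$ and $K<\infty$ such that
\begin{equation}
\label{eq:kpos}
0<k(t)\le Ke^{(\theta+1)t}\qquad\forall t\ge0,\quad\forall\omega\in[0,\omega_0]^3,
\end{equation}
and such that the residue at $\theta_\omega$ is positive. In particular, $\theta_\omega$ is the unique pole of $\hat k$ of maximal real part.

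\medskip\noindent{\em Step 5: The law of $\Theta$.}
Fix $\delta=\omega_0$, and let $\gamma\in(0,\omega_0]$ and $L\ge1/\omega_0$. At $z=L$ we have $G=\xi$, $U>0$ and $H\one=L\ba+(\gamma+\delta)\be_3$. Multiplying the last identity by $\be_1^\top H^{-1}$ and by $\ba^\top H^{-1}$ gives
\[
1=LU+(\gamma+\delta)W,\qquad 1=LA+(\gamma+\delta)U.
\]
So $R=\xi(\gamma+\delta)U$ and $U^2+WR=\xi U$ at this point, and thus $\kappa(L)=\gamma+\delta$. By \eqref{eq:kpos},
\[
\kappa_\infty=\gamma+\delta-\int_0^\infty e^{-Lt}k(t)\,dt\ \ge\ \omega_0-\frac{K}{L-\theta-1}.
\]
This is positive for all large $L$, uniformly in $\gamma$. We can therefore define a probability distribution by
\[
\Pl(\Theta=0)=\frac{\kappa_\infty}{\gamma+\delta},
\qquad
\Pl(\Theta\in dt)=\frac{e^{-Lt}k(t)}{\gamma+\delta}\,dt,\quad t>0.
\]
It satisfies $(\gamma+\delta)\E[e^{-s\Theta}]=\kappa(s+L)$. By Step~4 and Theorem~\ref{thm:oc}, the law of $\Theta$ given $\Theta>0$ is PH. Take a representation in which every phase is reachable, and give these phases arrival rate $0$. The atom at zero is a direct transition from phase $3$ to phase $1$. The resulting chain is finite and irreducible. By \eqref{eq:lst} and \eqref{eq:kappa}, its inter-event density is $f_L$. Hence $\lambda^*=L$ and $S(t)=e^{-Lt}g(t)$.

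\medskip\noindent{\em Step 6: Prescribing $d^2$.}
The parameter $\gamma$ is still free. Since $\pi_1\lambda_1=La_1$, we have $\pi_1=p_1$, so the mean time between entrances to phase $1$ is $1/(\gamma+\delta)$. The integral in \eqref{eq:regen} equals
\[
b(E_1+E_3)-\eps BE_2-L\Theta.
\]
Here the $E_i$ are the exponential holding times, $B$ is Bernoulli with mean $\gamma/(\gamma+\delta)$, and all five variables are independent. Therefore,
\[
L(d^2-1)=\frac{2b^2p_1^2}{\gamma+\delta}
+\eps^2p_2^2\Big(\frac2\gamma-\frac1{\gamma+\delta}\Big)
+L^2(\gamma+\delta)\Var(\Theta).
\]
By \eqref{eq:kpos}, the last term is at most $2KL^2/(L-\theta-1)^3$. So at $\gamma=\omega_0$ we have $d^2\le d_0$ for all large $L$. For fixed $L$, the right side is continuous in $\gamma\in(0,\omega_0]$ by dominated convergence, and it tends to infinity as $\gamma\downarrow0$. Hence $d^2$ takes every value $d_1\ge d_0$.
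\end{proof}

Combining the two propositions, we have:

\begin{theorem}
\label{thm:main}
Let $F$ be a non-exponential distribution on $(0,\infty)$ with finite mean $1/\lambda^*$, and let $F_\ell$ be as in \eqref{eq:Fl}. The following are equivalent:
\begin{enumerate}
\item For some $\ell\ge0$, $F_\ell$ is the inter-event distribution of an MMPP.
\item $F$ is matrix exponential and satisfies (a), (b) and (c).
\item For every $d_0>1$ there is an $\ell_0$ such that, for all $\ell\ge\ell_0$ and $d_1\ge d_0$, $F_\ell$ is the inter-event distribution of an MMPP with three distinct rates and $d^2=d_1$.
\end{enumerate}
\end{theorem}

\begin{proof}
The distributions $F$ and $F_\ell$ have the same void ratio $g$, and $g\not\equiv1$. So the rates of an MMPP as in statement 1 are not all equal, and statement 2 follows from Proposition~\ref{prop:nec}. Statement 2 implies statement 3 by Proposition~\ref{prop:suf} with $L=\lambda^*+\ell$. Statement 3 clearly implies statement 1.
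\end{proof}

The Poisson stream serves only to keep the rates non-negative. Indeed, put $V(i)=\lambda^*-\lambda_i$. The two propositions then show that the admissible functions are exactly the functions $\E[\exp\int_0^tV(X(u))\,du]$, where $X$ is a stationary finite irreducible chain and $V$ is a non-constant real function with mean zero.

We now turn to MMPPs with no stream added, and to the first three moments. It is convenient to replace $(M_1,M_2,M_3)$ by the triple $(\lambda^*,\mu,\nu)$, where
\[
\mu=\int_0^\infty S(t)\,dt=\frac{\lambda^*M_2}{2},
\qquad
\nu=\int_0^\infty tS(t)\,dt=\frac{\lambda^*M_3}{6}.
\]
Then $\lambda^*\mu=(c^2+1)/2$, so integrating (a) recovers the bound of \cite{he} on $c^2$. The function
\[
J(w)=\int_0^1\frac{dy}{1-wy^2}=\sum_{j\ge0}\frac{w^j}{2j+1}=\frac{\operatorname{artanh}\sqrt w}{\sqrt w}
\]
increases from $1$ to $\infty$ on $[0,1)$. Define $\Phi$ on $[1,\infty)$, and $\Psi$ on the convex set $\{x,y>0:xy\ge1\}$, by
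\[
\Phi\big(J(w)\big)=1-\frac w3,\qquad \Psi(x,y)=y^2\,\Phi(xy).
\]
With this notation, \eqref{eq:three} reads $\nu>\Psi(\lambda^*,\mu)$.

\begin{lemma}
\label{lem:convex}
The function $\Psi$ is strictly convex, and $\partial\Psi/\partial x<0$.
\end{lemma}

\begin{proof}
At $xy=J(w)$ we have $\Phi'=-1/(3J')<0$ and $\Phi''=J''/(3J'^3)>0$. So $\Psi_x=y^3\Phi'<0$ and $\Psi_{xx}=y^4\Phi''>0$. The determinant of the Hessian is
\[
y^4\big[2\Phi''(\Phi-xy\,\Phi')-9\Phi'^2\big]
=\frac{y^4}{9J'^4}\big[2(3-w)J'J''+2JJ''-9J'^2\big].
\]
The Cauchy--Schwarz inequality, applied to the integral form of $J$, gives $JJ''\ge2J'^2$. The coefficients $r_j=(j+1)/(2j+3)$ of the series for $J'$ are increasing. The coefficient of $w^j$ in $(3-w)J''$ is $3(j+1)r_{j+1}-jr_j\ge3r_j$, so $(3-w)J''\ge3J'$. The last bracket is thus at least $(6+4-9)J'^2>0$, and the Hessian is positive definite.
\end{proof}

\begin{theorem}
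\label{thm:moments}
Positive numbers $M_1,M_2,M_3$ are the first three inter-event moments of an MMPP of some order if and only if either they are the moments of an exponential distribution, or $c^2>1$ and \eqref{eq:three} holds.
\end{theorem}

\begin{proof}
MMPPs with equal rates give exactly the exponential distributions. If the rates are not all equal then $\lambda^*\mu>1$, by Proposition~\ref{prop:nec}. We show that $\nu>\Psi(\lambda^*,\mu)$ in this case, and then that every such triple is attained.

\medskip\noindent{\em Necessity.}
Consider the mean distances from $t$ to the next and to the previous event, given the phase process:
\[
Y(t)=\int_0^\infty e^{-\int_t^{t+u}\lambda(s)\,ds}\,du,
\qquad
Z(t)=\int_0^\infty e^{-\int_{t-u}^{t}\lambda(s)\,ds}\,du.
\]
These processes are stationary, ergodic and bounded below by $1/\max_i\lambda_i$. By Fubini's theorem, $\E[Y]=\E[Z]=\mu$ and $\E[YZ]=\nu$. Their paths are continuous, and between phase changes $Y'=\lambda Y-1$ and $Z'=1-\lambda Z$. The increments of $\log Y$ and $\log Z$ have mean zero, so $\E[1/Y]=\E[1/Z]=\lambda^*$. Putting $P=YZ$ and $\sigma=(Y+Z)/2$, we obtain
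\begin{equation}
\label{eq:means}
(\lambda^*,\mu,\nu)=\E\big[(\sigma/P,\ \sigma,\ P)\big],
\end{equation}
\begin{equation}
\label{eq:dyn}
P'=Y-Z,\qquad |P'|=2\sqrt{\sigma^2-P},\qquad \sigma'=\tfrac12\lambda P'.
\end{equation}

Let $\Pi(x,y)=b_0-b_1x+b_2y$ be the tangent plane of $\Psi$ at $(\lambda^*,\mu)$. By Lemma~\ref{lem:convex}, $b_1>0$ and $\Psi>\Pi$ at all other points. Define
\[
\Gamma(P,\sigma)=P-\Pi(\sigma/P,\sigma)=P-b_0-\beta(P)\sigma,
\qquad \beta(P)=b_2-b_1/P.
\]
By \eqref{eq:means}, $\E[\Gamma(P,\sigma)]=\nu-\Psi(\lambda^*,\mu)$, so we must show that this mean is positive. For $\sigma>\sqrt P$, put
\[
\Delta(P,\sigma)=\frac{\Gamma(P,\sigma)}{2\sqrt{\sigma^2-P}}.
\]

We need three facts about these functions. First, since $\lambda^*\mu\ne1$,
\begin{equation}
\label{eq:fact1}
\Gamma(P,\sqrt P)=(\Psi-\Pi)\big(1/\sqrt P,\sqrt P\big)>0.
\end{equation}
Second, let $0<P_*\le P_1$ and $w=1-P_*/P_1$. The substitution $P=P_1(1-wy^2)$ gives
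\begin{equation}
\label{eq:fact2}
\int_{P_*}^{P_1}\Delta\big(P,\sqrt{P_1}\big)\,dP
=\sqrt{wP_1}\;(\Psi-\Pi)\Big(\frac{J(w)}{\sqrt{P_1}},\sqrt{P_1}\Big)\ge0.
\end{equation}
Third, we can write
\[
2\Delta(P,\sigma)=\frac{\Gamma(P,\sqrt P)}{\sqrt{\sigma^2-P}}
-\beta(P)\sqrt{\frac{\sigma-\sqrt P}{\sigma+\sqrt P}}\,.
\]
By \eqref{eq:fact1}, this is positive when $\beta(P)<0$, and strictly decreasing in $\sigma$ when $\beta(P)\ge0$.

Almost surely, the zeros of $Y-Z$ are unbounded in both directions. Otherwise the ergodic theorem would give $Y>Z$ almost surely or $Y<Z$ almost surely, contradicting $\E[Y]=\E[Z]$. Let $I$ be a maximal open interval on which $Y\ne Z$. By \eqref{eq:dyn}, $P$ is strictly monotone on $I$, with range $(P_0,P_1)$ say. Moreover, $\sigma$ is a continuous non-decreasing function $\sigma(P)$ there, running from $\sqrt{P_0}$ to $\sqrt{P_1}$. As $\beta$ is increasing, there is a $P_*\in[P_0,P_1]$ with $\beta<0$ on $(P_0,P_*)$ and $\beta\ge0$ on $(P_*,P_1)$. The third fact and \eqref{eq:fact2} give
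\[
\int_I\Gamma\big(P(t),\sigma(t)\big)\,dt
=\int_{P_0}^{P_1}\Delta\big(P,\sigma(P)\big)\,dP
>\int_{P_*}^{P_1}\Delta\big(P,\sqrt{P_1}\big)\,dP\ge0.
\]
The first inequality is strict for one of two reasons. If $P_*>P_0$, we have dropped a positive part of the integral. If $P_*=P_0$, we have $\sigma(P)<\sqrt{P_1}$ near $P_0$.

Now replace $\Gamma(P(t),\sigma(t))$, on each such interval $I$, by its average over $I$, and leave it unchanged where $Y=Z$. The resulting process is stationary and ergodic. It is strictly positive, by the last display and \eqref{eq:fact1}. It has the same integral as the original process between any two zeros of $Y-Z$. By the ergodic theorem the two processes have the same mean, which is therefore positive.

\medskip\noindent{\em Sufficiency.}
Let $\mathcal K$ be the set of triples $(\lambda^*,\mu,\nu)$ of MMPPs. Fix $\tau,x>0$. Consider an MMPP that alternates between silent Erlang-$n$ periods of mean $\tau$ and active Erlang-$n$ periods of mean $1/n$, with arrival rate $2xn$ when active. An active period contains no event with probability $(1+2x/n)^{-n}$. As $n\to\infty$, we have $\lambda^*\to2x/\tau$, and $T_1^\bpi$ converges in law to $\tau(V_1+V_2)$. Here $V_1$ is uniform on $(0,1)$, and $V_2$ is independent of it and geometric, with $\Pl(V_2\ge j)=e^{-2xj}$ for $j=0,1,\ldots$

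The time $T_1^\bpi$ is at most the residual cycle plus the subsequent cycles up to and including the first one with an event. The cycle lengths have bounded fourth moments, and the number of these cycles has a geometric tail, both uniformly in $n$. By Minkowski's inequality, the third moments of $T_1^\bpi$ are bounded. So $\mu=\E[T_1^\bpi]$ and $\nu=\frac12\E[(T_1^\bpi)^2]$ converge as well. With $y=\frac\tau2\coth x$ and $w=\tanh^2x$, the limiting triple is
\[
\Big(\frac{2x}{\tau},\ y,\ y^2-\frac{\tau^2}{12}\Big)
=\Big(\frac{J(w)}{y},\ y,\ y^2\Big(1-\frac w3\Big)\Big).
\]
Thus the closure of $\mathcal K$ contains every triple with $\lambda^*\mu>1$ and $\nu=\Psi(\lambda^*,\mu)$. A Poisson process of rate $\eps$ has triple $(\eps,\eps^{-1},\eps^{-2})$. Giving it weight $r\eps^2$ in a convex combination and letting $\eps\downarrow0$ adds $(0,0,r)$, for any $r>0$. So the closed convex hull of $\mathcal K$ contains the open set of positive triples with $\lambda^*\mu>1$ and $\nu>\Psi(\lambda^*,\mu)$.

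Take a target in this open set. A convex set and its closure have the same interior, so the target is interior to the convex hull of finitely many points of $\mathcal K$. These points affinely span $\mathbb R^3$, and the target is a combination of them with strictly positive weights. Let $Q_0$ and $D$ be the direct sums of the matrices of the corresponding MMPPs. For weights $\mathbf u$ summing to one, let $\bpi_{\mathbf u}$ be the corresponding mixture of their stationary distributions, and put
\[
Q=Q_0+\eps(\one\bpi_{\mathbf u}-I),\qquad C=Q-D.
\]
For positive $\mathbf u$ and $\eps$, this generator is irreducible with stationary distribution $\bpi_{\mathbf u}$. Its triple is $(\bpi_{\mathbf u}D\one,\,-\bpi_{\mathbf u}C^{-1}\one,\,\bpi_{\mathbf u}C^{-2}\one)$. Since $Q_0-D$ is invertible, this is a smooth function of $(\mathbf u,\eps)$ near $\eps=0$. At $\eps=0$ it is an affine map of $\mathbf u$ onto $\mathbb R^3$. By the implicit function theorem, it equals the target for some positive $\mathbf u$ and some $\eps>0$.
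\end{proof}

The proof identifies the boundary of \eqref{eq:three}. It is approached by MMPPs that converge to Poisson-sized batches arriving at equally spaced times.

\section{Consequences for MMPP}
\label{sec4}

We now return to property (IV). By \eqref{eq:IV}, it asserts that $\lambda^*-h^\bpi(t)$ is non-negative. Only the integrated form of this assertion is true, and subject to it the hazard rate is arbitrary:

\begin{corollary}
\label{cor:hazard}
A continuous function $\psi$ on $[0,T]$ is a uniform limit of functions $\lambda^*-h^\bpi$ of MMPPs, with $\lambda^*$ allowed to vary, if and only if $\psi(0)=0$ and $\int_0^t\psi(s)\,ds\ge0$ for all $t\in[0,T]$.
\end{corollary}

\begin{proof}
Necessity follows from \eqref{eq:IV}, since $g'(0)=0$ and $g\ge1$. For the converse, put $u(t)=\exp(\int_0^t\psi(s)\,ds)-1$. Then $u\ge0$ and $u(0)=u'(0)=0$. The functions $u_\eps(t)=u(\max(t-\eps,0))$ vanish near the origin, and converge to $u$ in $C^1[0,T]$ as $\eps\downarrow0$. By the Weierstrass theorem, the $C^1$ function
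\[
\Big(\frac{u_\eps(t)}{(e^t-1)^2}+\eps\Big)^{1/2}
\]
can be approximated in $C^1[0,T]$ by $y(e^t)$, with $y$ a real polynomial. The function
\[
g(t)=1+(e^t-1)^2\big(y(e^t)^2+\eps\big)
\]
is admissible, and can be made arbitrarily close to $1+u$ in $C^1[0,T]$. Then $g'/g$ is uniformly close to $\psi$. By Proposition~\ref{prop:suf}, $g$ is the void ratio of an MMPP.
\end{proof}

Since the realization is exact, we can also prescribe where (IV) fails:

\begin{corollary}
\label{cor:cross}
Let $0<t_1<\cdots<t_{2m}$. There is an MMPP with three distinct rates for which the function $\Pl(T_1^\bpi>t)-\Pl(T_1^\bal>t)$ changes sign at each $t_j$ and has no other zero in $(0,\infty)$.
\end{corollary}

\begin{proof}
For $K>2m+1$, define $g$ by $g(0)=1$ and
\[
g'(t)=(e^t-1)\big(e^t+K^3e^{-Kt}\big)\prod_{j=1}^{2m}\big(e^t-e^{t_j}\big).
\]
Then $g'(0)=0$ and $g''(0)>0$, and the last condition in \eqref{eq:adm} holds with $\theta=2m+2$. The function $g$ increases on $[0,t_1]$ and on $[t_{2m},\infty)$. As $K\to\infty$ we have $g(t_1)\to\infty$, while $g'$ stays bounded on $[t_1,t_{2m}]$. So $g$ is admissible for large $K$. The claim follows from Proposition~\ref{prop:suf} and \eqref{eq:IV}.
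\end{proof}

Finally, one may ask whether Theorem~\ref{thm:main} holds with a bounded $\ell$, or with two rates instead of three. Neither is the case:

\begin{proposition}
\label{prop:sharp}
There are matrix exponential distributions $F^{\eps}$, $0<\eps\le1$, with a common mean $1/\lambda^*$ and satisfying (a)--(c), with the following property. If $(F^\eps)_\ell$ is the inter-event distribution of an MMPP, then $\lambda^*+\ell\ge\log_2(81/\eps)$. For all small enough $\eps$, such an MMPP has at least three distinct rates, whatever the value of $\ell$.
\end{proposition}

\begin{proof}
Consider
\[
g_\eps(t)=1+(e^t-1)^4(e^t-2)^2+\eps(e^t-1)^2,
\]
which is admissible for $\eps>0$. The ratios $g_\eps'/g_\eps$ and $g_\eps''/g_\eps$ are bounded uniformly in $t\ge0$ and $\eps\in[0,1]$. So for a large enough fixed $\lambda^*$, each $(e^{-\lambda^*t}g_\eps(t))''/\lambda^*$ is a probability density. It defines a distribution $F^\eps$ with mean $1/\lambda^*$ and void ratio $g_\eps$.

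Take any MMPP with event rate $L$ and void ratio $g$. By stationarity and the Cauchy--Schwarz inequality, $S(2t)\le\E[e^{-2\Lambda(t)}]$. The function $4e^{-x}-e^{-2x}$ is convex on $[0,\infty)$, so Jensen's inequality gives $4S(t)-S(2t)\ge4e^{-Lt}-e^{-2Lt}$. That is,
\[
g(2t)-1\le4e^{Lt}\big(g(t)-1\big).
\]
For $g=g_\eps$ and $t=\log2$ this yields $324\le4\cdot2^L\eps$, which is the first claim.

Suppose now that the rates take only two values, $L-x$ and $L+y$. Then $g''(0)$, which is the variance of $\lambda(0)$, equals $xy$. The hazard rate $h^\bpi(t)=\bpi e^{Ct}D\one/\bpi e^{Ct}\one$ lies between the two rates, so $-y\le g'/g\le x$. Hence,
\[
\sup_t\frac{g'(t)}{g(t)}\ \cdot\ \sup_t\Big(-\frac{g'(t)}{g(t)}\Big)\le g''(0).
\]
For $g=g_\eps$ the right side is $2\eps$. The left side stays bounded away from zero as $\eps\downarrow0$, because $g_0$ both rises and falls on $[0,\log2]$. So two rates are impossible for small $\eps$. One rate is impossible because $g_\eps\not\equiv1$.
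\end{proof}

\section{Conclusion}
\label{sec5}

Up to superposition with a Poisson stream, the non-exponential inter-event distributions of MMPPs are the matrix exponential distributions satisfying (a)--(c). So any property that is unaffected by superposition, and holds for all of them, must follow from these conditions. Property (IV) is unaffected by superposition and does not follow from them. For the first three moments we have an exact answer with no stream added.

We have not characterized the inter-event distributions at $\ell=0$. For a given $F$ as in Theorem~\ref{thm:main}, the values of $\ell$ for which $F_\ell$ comes from an MMPP form a half-line. By Proposition~\ref{prop:sharp}, its endpoint can be arbitrarily large. Finding this endpoint is an open problem, as is the region of the first four moments.

Our constructions also make no attempt to keep the number of phases small. For fitting purposes it would be useful to know the three-moment region of MMPPs of a given order, and how fast it approaches the boundary in \eqref{eq:three}.

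\end{document}
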